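# A Short Proof of the ODE Limit for μ-Dependent Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short proof of the theorem of Bucklew and Sethares that a stepsize-dependent recursive algorithm with ergodic disturbances follows an averaged ordinary differential equation (ODE). The averaged update need not be Lipschitz, and the ODE may have many solutions. The proof picks one path in the support of a limit law and computes its derivative at one instant. Because that path is not random, the weak law of large numbers for two fixed functions suffices to estimate each difference quotient. No occupation measures, Skorohod representation, martingale problem, uniform law of large numbers, or partition of the time axis are needed. The same argument dispenses with some of the original assumptions and applies to a covering algorithm with dependent samples.**

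## I. Introduction

Much of the analysis of adaptive filters and learning algorithms rests on one question:

> When an algorithm takes many small random steps, why does it follow the differential equation obtained by averaging those steps?

Bucklew and Sethares [3, Theorem 1] answer this question for updates that depend on the stepsize $\mu$, and use the answer to study algorithms that cover a target region with simple shapes. The difficulty is that the parameter estimate and the disturbance are dependent. The ergodic theorem averages the update at a fixed parameter value, whereas the algorithm evaluates it at a value that is both random and moving.

There are three established ways around this difficulty. The proof in [3], which follows Bucklew, Kurtz, and Sethares [2] (see also [10]), encodes the disturbances in a random occupation measure. It then uses a compactness criterion from [11], a Skorohod representation, and a lemma from [2] on integrals in which the integrand, the path, and the measure all vary. The direct averaging method of Kushner and Shwartz [11], [12] divides time into blocks, averages conditional expectations over each block, and identifies the limit by a martingale argument.

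The third way is classical averaging. Khas'minskii [8] and Freidlin and Wentzell [6, Ch. 7] compare the random trajectory with the solution of the averaged equation. Like the recent extension [7], they assume a Lipschitz condition, which is not available here. The compactness argument of Krasnosel'skii and Krein [9] avoids that condition, and adapting it one sample path at a time is the shortest route to the theorem that we know from existing methods. On that route one fixes a null set for a countable family of ergodic averages, extracts an almost surely convergent subsequence of errors, and controls the oscillation of the update over compact sets. One then approximates each limit path by step functions, and finally passes from paths back to laws.

The present proof removes these steps by two choices. It examines a path in the *support* of a limit law, so the parameter is no longer random. It verifies the ODE in *differential* form, so only one parameter value matters. Identifying the limit then takes one estimate on one short interval.

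Several ingredients are borrowed. Removing the martingale part of the update by Doob's inequality is standard. Recognizing an averaged equation from slopes over short intervals is the idea of the stroboscopic method, used by Lakrib and Sari [13] for deterministic equations by means of nonstandard analysis; this is the closest earlier argument in spirit. Taking a supremum over a small parameter ball and then shrinking the ball goes back at least to Wald [14]. Examining a process in small tubes around a fixed path is familiar from large deviations [6]. The contribution here is the combination of the support argument with pointwise differentiation, which we have not seen used for this theorem.

Section II describes the algorithm. Section III states the theorem and two corollaries. Section IV gives two examples, and Section V concludes. The proofs are in the Appendix.

## II. The Algorithm and Its Averages

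Consider the recursion

$$W_{k+1}=W_k+\mu G(W_k,Y_k,U_{k+1},\mu),\qquad k\ge 0. \tag{1}$$

Here $W_k\in\mathbb R^r$ is the parameter, $U_k$ is the input, and the disturbance $Y_k$ takes values in a metric space $E$. The triple $(W_k,Y_k,U_k)$ is adapted to a filtration $\{\mathcal F_k\}$. Dependence of $W_k$, $U_k$, and $\mathcal F_k$ on $\mu$ is suppressed. As in [3], the conditional mean of the update is given by a measurable function $\hat G$:

$$\mathbb E[G(W_k,Y_k,U_{k+1},\mu)\mid\mathcal F_k]=\hat G(W_k,Y_k,\mu).$$

Thus the variables

$$\xi_k=G(W_k,Y_k,U_{k+1},\mu)-\hat G(W_k,Y_k,\mu)$$

are martingale differences. With $[z]$ the integer part of $z$, put

$$W_\mu(t)=W_{[t/\mu]},\qquad Y_\mu(t)=Y_{[t/\mu]},\qquad \|f\|_T=\sup_{0\le t\le T}|f(t)|.$$

The paths of $W_\mu$ lie in the Skorohod space $D=D_{\mathbb R^r}[0,\infty)$. Weak convergence is written $\Rightarrow$. Relative compactness and limit points always refer to laws on $D$ along sequences $\mu\to0$.

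## III. Weak Convergence Analysis

The assumptions of [3] are as follows.

A1) The variables $\hat G(W_k,Y_k,\mu)$, $k\ge0$, $\mu>0$, form a uniformly integrable family.

A2) For each $T>0$, $\ \mu^2\sum_{0\le k<[T/\mu]}\mathbb E|\xi_k|^2\to0$.

A3) $W_0$ tends in probability to a constant $w_0$.

A4) The sequence $\{Y_k\}$ is stationary and ergodic. Also, $U_{k+1}=q(W_k,Y_k,\psi_k)$ for a measurable $q$ and an i.i.d. sequence $\{\psi_k\}$.

A5) There is a bounded continuous function $\tilde G$ on $\mathbb R^r\times E$ such that

$$\epsilon_\mu=\sup_{w,y}|\hat G(w,y,\mu)-\tilde G(w,y)|\to0 .$$

Let $\overline G(w)=\mathbb E\,\tilde G(w,Y_0)$. The averaged ODE is

$$W(t)=w_0+\int_0^t\overline G(W(s))\,ds,\qquad t\ge0. \tag{2}$$

*Theorem 1 (Bucklew and Sethares):* Assume A1–A5. Then the family $\{W_\mu\}$ is relatively compact, and each of its limit points almost surely has continuous paths that solve (2).

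The idea of the proof is as follows. Let $x$ be a path in the support of a limit law. The algorithm stays in any given thin tube around $x$ with probability bounded away from zero. Meanwhile, the time average of the update at the fixed point $x(t)$ is close to $\overline G(x(t))$ with probability tending to one. Some run of the algorithm therefore has both properties, and that one run determines the slope of $x$ near $t$ up to a small error. Dependence between the parameter and the disturbance plays no role, since two events whose probabilities sum to more than one must intersect.

*Remarks*

1) The proof does not use A1, the representation of $U_{k+1}$ in A4, or continuity of $\tilde G$ in $y$.

2) In [3], both the sum in A2 and the sum representing the first $[T/\mu]$ updates are numbered from 1. We number both from 0, to agree with (1). The first update must be counted. For example, let $W_0=0$ and $G=uI_{\{0\}}(w)/\mu$, with independent fair signs as inputs. Then $\hat G=0$ and $\xi_k=0$ for $k\ge1$, yet $W_\mu$ jumps to $\pm1$ at time $\mu$.

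3) Bounded pointwise convergence cannot replace uniform convergence in A5. For $G=1-I_{\{\mu\}}(w)$ and $W_0=0$, the pointwise limit of the update is 1, but the algorithm stops at $\mu$. For the same reason, the convergence assumed in Corollary 2 of [3] cannot be read as merely pointwise.

The theorem has the usual consequence for the trajectories themselves.

*Corollary 1:* Assume A1–A5, and let $S$ be the set of solutions of (2). For every $T$, $\inf_{x\in S}\|W_\mu-x\|_T\to0$ in probability.

Since the proof considers one parameter value at a time, A4 and A5 can be relaxed to the following conditions.

B1) $\hat G(\cdot,\cdot,\mu)$ converges uniformly to a bounded measurable function $\tilde G$. For each $w$, the averages $n^{-1}\sum_{k<n}\tilde G(w,Y_k)$ converge in probability to a constant $\overline G(w)$.

B2) For each $w$ there are bounded measurable functions $m_\delta$, $\delta>0$, such that

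$$|\tilde G(v,y)-\tilde G(w,y)|\le m_\delta(y)\quad\text{whenever } |v-w|<\delta .$$

The averages $n^{-1}\sum_{k<n}m_\delta(Y_k)$ converge in probability to constants $c_\delta$, and $c_\delta\to0$ as $\delta\to0$.

*Corollary 2:* The conclusions of Theorem 1 and Corollary 1 hold under A2, A3, B1, and B2.

Conditions of continuity in the mean, such as B2, are well known in the study of discontinuous algorithms [4], [11]. The point of the corollary is that they require no additional argument here.

## IV. Examples

### A. A Random Limit

Let $r=1$ and $G=\operatorname{sgn}(w)\min(\sqrt{|w|},1)$. Take $\mu\le1$, and let $W_0=\pm\mu$ with equal probabilities. Assumptions A1–A5 hold with $w_0=0$.

The iterates keep their initial sign and satisfy $\mu\le|W_k|\le|W_{k+1}|\le2|W_k|$. As long as $|W_k|\le1$,

$$\sqrt{|W_{k+1}|}-\sqrt{|W_k|}=\frac{\mu\sqrt{|W_k|}}{\sqrt{|W_{k+1}|}+\sqrt{|W_k|}}\ge\frac\mu3 .$$

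Hence $|W_\mu(1)|\ge1/9$. By symmetry, every limit law gives probability $1/2$ to each of the events $W(1)\ge1/9$ and $W(1)\le-1/9$. Thus the full theorem cannot be proved by comparing the algorithm with a single solution of (2).

### B. Signed Covering Algorithm with Dependent Samples

In the signed algorithm of [3, Section IV-B], two axis-parallel rectangles of fixed size move to cover a Borel target $\Gamma\subset[0,1]^2$. Their centers form the parameter $w=(s^1,s^2)\in\mathbb R^4$. Write $K_1,K_2$ for their indicator functions. A sample point $y$ produces the update

$$G_i(w,y)=\big[I_\Gamma(y)(1-K_j(y))-K_i(y)\big]\operatorname{sgn}(y-s^i),\qquad\{i,j\}=\{1,2\},$$

where the sign is taken in each coordinate.

In [3] the samples are independent, so conditional expectation smooths the discontinuities of $G$. Suppose instead that the samples $Y_k$ are only stationary and ergodic, with uniform marginal, and that $W_0=w_0$. Then $\hat G=\tilde G=G$ and $\xi_k=0$, so A2, A3, and B1 hold.

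To check B2, fix $w$ and draw the twelve horizontal and vertical lines along the sides and through the centers of the rectangles. Let $N_\delta$ be the set of points of the unit square within distance $\delta$ of these lines. If $|v-w|<\delta$ and $y\notin N_\delta$, then $G(v,y)=G(w,y)$. Since $|G|\le2$ and $N_\delta$ has area at most $24\delta$, B2 holds with $m_\delta=4I_{N_\delta}$ and $c_\delta\le96\delta$. By Corollary 2, the algorithm has the same limiting ODE as under independent sampling.

## V. Conclusion

The ODE limit for $\mu$-dependent algorithms follows from elementary compactness and one estimate of a difference quotient. Working with a path in the support of the limit law reduces the averaging to the ordinary weak law of large numbers. Like the original proof, the argument gives no rate of convergence. A natural next question is whether it can be made equally short when the evolution of $Y_k$ depends on the parameter.

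## Appendix

We use the following textbook facts. For F1, F3, and F4, see [5, Chs. 2 and 3].

F1) *Doob's inequality.* Square integrable martingale differences satisfy

$$\mathbb E\max_{n\le N}\Big|\sum_{k<n}\xi_k\Big|^2\le4\sum_{k<N}\mathbb E|\xi_k|^2 .$$

F2) *The ergodic theorem.* If $\{Y_k\}$ is stationary and ergodic and $f$ is bounded and measurable, then $n^{-1}\sum_{k<n}f(Y_k)\to\mathbb Ef(Y_0)$ in probability. Since $\int_0^b f(Y_\mu(s))\,ds=\mu\sum_{k<[b/\mu]}f(Y_k)+O(\mu)$, it follows that for fixed $0\le a<b$,

$$\int_a^bf(Y_\mu(s))\,ds\to(b-a)\,\mathbb Ef(Y_0)\quad\text{in probability.} \tag{3}$$

F3) *Weak convergence.* Every sequence of laws on a compact metric space has a weakly convergent subsequence. If $X_n\Rightarrow Q$ in a separable metric space, then $\liminf P(X_n\in O)\ge Q(O)$ for every open set $O$. If also $d(X_n,Z_n)\to0$ in probability, then $Z_n\Rightarrow Q$.

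F4) *The Skorohod metric.* The space $D$ is separable, and its metric satisfies $d(f,g)\le\|f-g\|_T+e^{-T}$ for every $T$. (Take the identity time change in the definition.)

The *support* of a law $Q$ on a compact metric space is the set of points all of whose open neighborhoods have positive measure. It has measure one, because its complement is a countable union of open null sets.

*Proof of Theorem 1:*

*Step 1: Compactness.* Let $L=\sup|\tilde G|$ and

$$X_\mu(t)=w_0+\int_0^t\tilde G(W_\mu(s),Y_\mu(s))\,ds. \tag{4}$$

Summing (1) and comparing with (4) gives

$$\|W_\mu-X_\mu\|_T\le|W_0-w_0|+\max_{n\le [T/\mu]}\Big|\mu\sum_{k<n}\xi_k\Big|+T\epsilon_\mu+\mu L .$$

The last two terms account for replacing $\hat G$ by $\tilde G$ and for the final incomplete step. By A2, A3, A5, and F1,

$$\|W_\mu-X_\mu\|_T\to0\quad\text{in probability, for every }T. \tag{5}$$

The paths of $X_\mu$ lie in the set $\mathcal K$ of $L$-Lipschitz paths starting at $w_0$. By the Arzelà–Ascoli theorem, $\mathcal K$ is a compact metric space under uniform convergence on bounded intervals. Every sequence $\mu\to0$ therefore has a subsequence along which $X_\mu\Rightarrow Q$, for some law $Q$ on $\mathcal K$. By (5), F3, and F4, $W_\mu\Rightarrow Q$ in $D$ along the same subsequence. Thus $\{W_\mu\}$ is relatively compact, and every limit point is such a $Q$. From now on, $\mu$ runs through this subsequence.

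*Step 2: Every path in the support of $Q$ solves (2).* Fix such a path $x$ and a time $t\ge0$. Put $w=x(t)$, which is not random, and let

$$m_\delta(y)=\sup_{|v-w|<\delta}|\tilde G(v,y)-\tilde G(w,y)|,\qquad c_\delta=\mathbb E\,m_\delta(Y_0).$$

The supremum may be taken over rational $v$, so $m_\delta$ is measurable. By continuity of $\tilde G(\cdot,y)$ and bounded convergence, $c_\delta\to0$ as $\delta\to0$.

Take $0\le a\le t\le b$ with $h=b-a\in(0,1]$, and set $\delta=(L+2)h$. Consider the four events

$$
\begin{aligned}
&\text{(i)}&&\|X_\mu-x\|_b<h^2,\\
&\text{(ii)}&&\|W_\mu-X_\mu\|_b<h,\\
&\text{(iii)}&&\Big|\int_a^b\tilde G(w,Y_\mu(s))\,ds-h\overline G(w)\Big|<h^2,\\
&\text{(iv)}&&\int_a^bm_\delta(Y_\mu(s))\,ds<hc_\delta+h^2 .
\end{aligned}
$$

Since $x$ is in the support of $Q$, the probability of (i) has positive lower limit as $\mu\to0$, by F3. The other three probabilities tend to one, by (5) and (3). Hence there are a stepsize $\mu$ and an outcome for which all four hold.

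For that stepsize and outcome, (i) and (ii) give $|W_\mu(s)-w|<h+h^2+Lh\le\delta$ for all $s\in[a,b]$. So, by (4),

$$\Big|X_\mu(b)-X_\mu(a)-\int_a^b\tilde G(w,Y_\mu(s))\,ds\Big|\le\int_a^bm_\delta(Y_\mu(s))\,ds .$$

Inserting (i), (iii), and (iv), and dividing by $h$, we obtain

$$\Big|\frac{x(b)-x(a)}{h}-\overline G(x(t))\Big|\le4h+c_{(L+2)h}. \tag{6}$$

Inequality (6) involves neither $\mu$ nor the outcome. Letting $h\to0$ shows that $\dot x(t)=\overline G(x(t))$ for every $t$, with a right derivative at $t=0$. Since $x$ is Lipschitz and $x(0)=w_0$, integration gives (2). The support has $Q$-measure one, so the theorem follows. □

*Proof of Corollary 1:* By Step 2, $S$ contains the support of every limit law, and in particular is nonempty. The function $\phi(z)=\inf_{x\in S}\|z-x\|_T$ is bounded and continuous on $\mathcal K$, and it vanishes on $S$. Hence every sequence $\mu\to0$ has a subsequence along which $\mathbb E\phi(X_\mu)\to\int\phi\,dQ=0$. Thus $\mathbb E\phi(X_\mu)\to0$, and (5) gives the result. □

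*Proof of Corollary 2:* Step 1 uses only A2, A3, and uniform convergence to a bounded measurable $\tilde G$. In Step 2, take $m_\delta$ and $c_\delta$ from B2. Relation (3) is needed only for $f=\tilde G(w,\cdot)$ and $f=m_\delta$. For these functions it follows from B1 and B2, with $\overline G(w)$ and $c_\delta$ in place of the expectations. The rest of both proofs is unchanged. □
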